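# Payoff Mechanism Design under Arbitrary Job Arrivals: A Doubly Exponential Competitive Ratio for Task Allocation Games with Additive Work Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study task allocation games in which a large population uses $n$ strategies to work on $m$ tasks while new jobs arrive at arbitrarily varying rates. The rate at which a task is reduced is assumed to be linear in the population state, bounded, and increasing in the task's backlog. We evaluate a payoff mechanism by its competitive ratio, which compares its peak backlog with that of a planner who commands the same population and knows all future arrivals. No spare capacity is assumed.

For agents who use Kullback–Leibler regularized (logit) revision, we show that every such game admits a nonlinear payoff mechanism that reads only the current backlog and whose ratio is bounded in terms of $m$ and $n$ alone. We also prove a lower bound against all deterministic causal controllers. For $m\ge10$ and $n\ge m^2$, the two results place the optimal worst-case ratio between $n^{2^{m-8}}$ and $n^{2^{m+1}}$. The existing passivity-based linear mechanisms admit no rate-independent bound, even for two tasks and three strategies.

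## I. Introduction

We ask how well payoffs can coordinate a population whose workload changes unpredictably. Each task holds a backlog of jobs, and each strategy works on several tasks at once, at possibly different rates. Agents revise their strategies in response to payoffs computed from the backlog. The aim is to keep the backlog comparable to the best that could have been achieved in hindsight.

Games of this kind model robot teams that collect resources and mobile sensors that track targets [1], [2]. The main reason to use backlog feedback in these systems is that demand changes. A fixed demand could be met by a precomputed allocation.

Park and Barreiro-Gomez [1] formulate the problem as a population game [3] with Kullback–Leibler divergence regularized learning (KLD-RL) [4]. They use passivity [5] to design linear payoffs $p=Gq$, and they name nonlinear payoffs as a future direction. Their convergence result assumes a known, constant arrival rate and a bounded backlog. Later work treats estimated payoffs [6] and finite populations [7], the latter again under a boundedness assumption.

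Arbitrary arrivals have been studied in scheduling. When each strategy serves one task at unit rate, the optimal ratio is logarithmic in $m$ [8], [9]. The closest work to ours is by Rote [10], who considers a pursuer that sees its target only approximately. He shows that the pursuer can stay within a constant distance when the velocity set is a polytope, but not when it is a disc, and he applies this to buffer minimization with conflicts [9]. Andrews and Zhang [11] and Andrews, Jung, and Stolyar [12] study stability under adversarial inputs, including at critical load. For the MaxWeight policy [13], Sharifnassab, Tsitsiklis, and Golestani [14] bound the sensitivity to fluctuations around a constant arrival rate.

The general guarantees in these works fix the service vectors and allow the constant to depend on them. To our knowledge, it was not known whether this dependence can be removed, or how large the best uniform constant would be. We answer both questions for games satisfying Assumption 1 below.

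1. Under KLD-RL, a memoryless nonlinear mechanism $p=G(q)$ has ratio at most $25\big(\binom n2+m\big)^{2^m}$, whatever the work rates (Theorem 1).
2. There are games that force a doubly exponential ratio on every deterministic causal controller. This happens even within the sensor scheduling model of [1], with $n=O(m)$ (Theorem 2).
3. The linear mechanisms of [1] have no rate-independent ratio, already for $m=2$ and $n=3$ (Proposition 1).

Thus, for $m\ge10$ and $n\ge m^2$, the worst-case price of not knowing the future is $n^{\Theta(2^m)}$. Centralization, memory and instantaneous switching can improve only the constant in the exponent.

Section II states the problem. Section III constructs the mechanism and states the main results. Section IV builds the hard games, and Section V concludes. The remaining proofs are in the Appendix.

## II. Problem Description

There are $m\ge2$ tasks and $n\ge2$ strategies. The backlog is $q\in\mathbb R^m_+$ and the population state is $x\in\Delta_n$, where $\Delta_k$ is the probability simplex in $\mathbb R^k$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $e_i$ for the coordinate vectors. Lipschitz constants refer to $|\cdot|$.

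### A. Task Allocation Games

The backlog evolves by
$$
\dot q_i=w_i(t)-\mathcal F_i(q_i,x),\qquad \mathcal F_i(q_i,x)=\sum_{j=1}^n a_{ij}(q_i)\,x_j. \tag{1}
$$
The arrival rate $w:[0,\infty)\to\mathbb R^m_+$ is any measurable, locally bounded function.

**Assumption 1.** Each $a_{ij}:\mathbb R_+\to[0,\bar a]$ is locally Lipschitz, vanishes at $0$, and is either identically zero or strictly increasing. For each task $i$, some $a_{ij}$ is not identically zero.

**Example 1 (Product form).** Let $a_{ij}(s)=A_{ij}f(s)$, where $A\in\mathbb R_+^{m\times n}$ has no zero row and $f(s)=\tanh(\alpha s/2)$ with $\alpha>0$.

**Example 2 (Sensor scheduling).** In Example 1, let $A_{ij}=R_i>0$ if strategy $j$ serves task $i$, and $A_{ij}=0$ otherwise. All games simulated in [1] have this form.

### B. Agent Strategy Revision Model

Given payoffs $p\in\mathbb R^n$, the population follows the KLD-RL dynamics
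$$
\dot x=\pi(p)-x,\qquad \pi_j(p)=\frac{\theta_j e^{p_j/\eta}}{\sum_k\theta_k e^{p_k/\eta}}. \tag{2}
$$
Here $\eta>0$ and $\theta\in\Delta_n$ are fixed, with $\theta_{\min}=\min_j\theta_j>0$. Unlike in [1], $\theta$ need not encode an optimal allocation. The vector $\pi(p)$ maximizes $p^Tx-\eta\sum_jx_j\ln(x_j/\theta_j)$ over $\Delta_n$. Comparison with a vertex gives
$$
p^T\pi(p)\ge\max_jp_j-\eta\ln(1/\theta_{\min}). \tag{3}
$$

A *payoff mechanism* is a locally Lipschitz map $p=G(q)$. It may depend on the functions $a_{ij}$ and on $\eta,\theta$, but not on $w$. The closed loop then has a unique global solution in $\mathbb R^m_+\times\Delta_n$.

A *controller* is any deterministic rule that produces a measurable path $x(t)\in\Delta_n$ whose restriction to $[0,t]$ depends only on the initial data and on $w|_{[0,t]}$. A mechanism combined with (2) is a controller.

### C. The Benchmark

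Let $C(T)=\max_{t\le T}\|q(t)\|$ be the peak backlog. Let $C^*(T)$ be its infimum over all measurable paths $x^o:[0,T]\to\Delta_n$, for the same $q(0)$ and $w$. We call such a path a *planner*. A planner knows the future and is not bound by (2).

A controller is *$\rho$-competitive* if there is a constant $c$ such that
$$
C(T)\le\rho\,C^*(T)+c
$$
for all initial data, all $w$ and all $T$. The best ratio of a game is the infimum of such $\rho$ over controllers. Let $\mathcal R(m,n)$ be its supremum over all games satisfying Assumption 1. Define $\mathcal R_{\rm pay}(m,n)\ge\mathcal R(m,n)$ in the same way, allowing only payoff mechanisms.

**Problem 1.** Decide whether $\mathcal R(m,n)$ and $\mathcal R_{\rm pay}(m,n)$ are finite, and determine their growth.

## III. Payoff Mechanism Design

The design in [1, Theorem 1] requires $G\nabla_x\mathcal F(q,x)$ to be symmetric for all $q$. In a product-form game, set all but one $q_i$ to zero. Symmetry then forces the $i$-th column of $G$ to be a multiple of the $i$-th row of $A$. Hence $G=A^T\operatorname{diag}(g)$, which is a weighted MaxWeight payoff. These payoffs have no uniform guarantee.

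**Proposition 1.** *Let $0<\varepsilon<1/2$ and consider the product-form game with*
$$
A=\begin{pmatrix}2-2\varepsilon&0&1\\0&2-2\varepsilon&1\end{pmatrix}.
$$
*For any $g\in\mathbb R^2$, if $p=A^T\operatorname{diag}(g)\,q$ is $\rho$-competitive under (2), then $\rho\ge1/(16\varepsilon)$.*

The proof is in Appendix A. The underlying difficulty is that the population should respond to its lag behind the planner, but the backlog reveals this lag only approximately. Without spare capacity, even slightly wrong choices accumulate. We therefore need task prices whose ranking of the strategies is never reversed by a bounded error, however close the strategies are to one another.

Let $\mathcal H$ be a finite family of affine functions on $\mathbb R^d$. Two points $u,\tilde u$ are *compatible* if $\phi(u)\phi(\tilde u)\ge0$ for all $\phi\in\mathcal H$. A *cell* is a nonempty set $\{u:s_\phi\phi(u)\ge0\ \forall\phi\in\mathcal H\}$ with signs $s_\phi\in\{\pm1\}$. Any set of pairwise compatible points lies in one cell. A function $g:\mathbb R^d\to\mathbb R$ is *adapted* to $\mathcal H$ if it is convex, tends to infinity with $|u|$, and is affine on every cell.

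**Lemma 1.** *Suppose $|\mathcal H|\le N$ with $N\ge2$. There is a convex, piecewise affine function $h:\mathbb R^d\to\mathbb R$, with Lipschitz constant at most $N^{2^{d+1}-1}$, that has the following property. If $g$ and $\tilde g$ are adapted and $g-\tilde g$ is $1$-Lipschitz, then every minimizer of $h+g$ is compatible with every minimizer of $h+\tilde g$.*

The bound does not depend on the angles or distances between the hyperplanes. Angle-independent bounds of a related kind are known for products of projections [15]. Our proof, in Appendix B, uses the projection step of cylindrical decomposition [16].

We now construct the mechanism. Put
$$
N=\binom n2+m,\qquad L=N^{2^m-1},\qquad \lambda=8\sqrt m\,L+6 .
$$
Fix a level $B\ge\bar a$, and let $A=(a_{ij}(B))$ have columns $A_1,\dots,A_n$. Identify the affine hull of $\Delta_m$ isometrically with $\mathbb R^{m-1}$, and apply Lemma 1 to
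$$
\mathcal H_B=\{u\mapsto u^T(A_j-A_k):j<k\}\cup\{u\mapsto u_i:1\le i\le m\}.
$$
Shift the resulting $L$-Lipschitz function $h_B$ so that its minimum on $\Delta_m$ is zero. Define
$$
\Phi_B(z)=\max_{u\in\Delta_m}\big(u^Tz-4\sqrt m\,B\,h_B(u)\big). \tag{4}
$$
This function is convex and Lipschitz. Its gradient exists almost everywhere and equals the maximizer in (4).

Let $\bar u_B(q)$ be the mean of $\nabla\Phi_B$ over the cube $Q(q)=q+[-2B,2B]^m$. This vector of task prices is Lipschitz in $q$. By Assumption 1, there is $\delta_B\in(0,1]$ with $a_{ij}(2B)\ge(1+\delta_B)a_{ij}(B)$ for all $i,j$. Also $\underline a_B=\frac1n\min_i\sum_jA_{ij}$ is positive. Set
$$
G_B(q)=\gamma_B\,A^T\bar u_B(q),\qquad \gamma_B=\frac{2^{m+1}\eta\ln(1/\theta_{\min})}{\delta_B\,\underline a_B}. \tag{5}
$$

Finally, let $B_k=3^k\bar a$ for $k\ge0$, and define
$$
G(q)=G_{B_k}(q)\qquad\text{if }\ \lambda B_k\le\|q\|\le2\lambda B_k. \tag{6}
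$$
These shells are disjoint. Between consecutive shells, interpolate the two maps with weights affine in $\|q\|$. Below the first shell, use $G_{B_0}$.

**Theorem 1.** *Under Assumption 1, the closed loop (1), (2), (6) satisfies*
$$
C(T)\le25\Big(\binom n2+m\Big)^{2^m}\max\{C^*(T),\bar a\}
$$
*for every initial state, every arrival rate $w$ and every $T$.*

The proof is in Appendix C. In particular, the backlog stays bounded whenever any allocation could keep it bounded. The next theorem shows that the double exponential is unavoidable.

**Theorem 2.**

*(i) For $m\ge5$ and $n\ge4m$, there is a product-form game with $m$ tasks and $n$ strategies in which every $\rho$-competitive controller has*
$$
\rho\ge\frac1{28m^2}\Big\lfloor\frac n{2m}\Big\rfloor^{2^{m-5}}.
$$

*(ii) For every integer $r\ge1$, there is a sensor scheduling game with $12r+12$ tasks and at most $22r+30$ strategies in which every $\rho$-competitive controller has $\rho\ge2^{2^{r-1}}/28$.*

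**Corollary 1.** *For $m\ge10$ and $n\ge m^2$,*
$$
n^{2^{m-8}}\le\mathcal R(m,n)\le\mathcal R_{\rm pay}(m,n)\le n^{2^{m+1}}.
$$

Indeed, in this range $N\le n^2/2$, which gives the upper bound. Also $\lfloor n/2m\rfloor\ge n^{1/4}$ and $28m^2\le n^2$, so $\log_n\mathcal R\ge2^{m-7}-2\ge2^{m-8}$.

## IV. Hard Games

In the games that prove Theorem 2, the arrivals confine the population at each moment to one pair of strategies, and hence to one direction of trade-off between tasks. By alternating two such directions while keeping another task tightly constrained, the arrivals create a new effective direction. Each additional task can square the number of effective directions. In the end, $K$ directions in a plane force a ratio of order $K$.

Let $\mathbb V\subset\mathbb R^{D+2}\setminus\{0\}$ be finite. The vectors *derivable at level $0$* are the nonzero multiples of elements of $\mathbb V$. A vector $v$ is *derivable at level* $l\ge1$ if either

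- $v$ is derivable at level $l-1$ and $v_l=0$, or
- $v=a+b$, where $a$ and $b$ are derivable at level $l-1$ and $a_l=-b_l\ne0$.

Such a vector has its first $l$ coordinates equal to zero, and its nonzero multiples are derivable at the same level.

**Lemma 2.** *Suppose $e_{D+1}-k\,e_{D+2}$ is derivable at level $D$ for $k=1,\dots,K$.*

*(i) There is a product-form game with $D+5$ tasks and $2|\mathbb V|$ strategies in which every $\rho$-competitive controller has $\rho\ge K/(28(D+4)^2)$.*

*(ii) Suppose also that $\mathbb V\subset\{0,\pm1\}^{D+2}$, that no coordinate vanishes on all of $\mathbb V$, and that $2\le|\mathbb V|\le2^s$ for an integer $s$. Then there is a sensor scheduling game with $2(D+2+s)$ tasks and $2|\mathbb V|$ strategies in which every $\rho$-competitive controller has $\rho\ge K/28$.*

The proof is in Appendix D. It remains to find small sets $\mathbb V$ with large $K$.

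### A. Product-Form Games: Proof of Theorem 2(i)

Let $D=m-5$ and $M=\lfloor n/2m\rfloor\ge2$. Define
$$
\mu_l=-M^{2^{l-1}}\ \ (1\le l\le D),\qquad P_l(\zeta)=\prod_{j=1}^l(\zeta-\mu_j),\qquad c_l=\frac{P_l(1)}{P_D(1)},
$$
with $P_0=1$. For integers $0\le l\le D$, $0\le i\le D-l$ and $0\le k<M^{2^l}$, put
$$
v^l_{i,k}=\big(P_l(\mu_1)\mu_1^i,\ \dots,\ P_l(\mu_D)\mu_D^i,\ c_l,\ -c_l-k\big).
$$
Let $\mathbb V$ consist of the $(D+1)M$ vectors $v^0_{i,k}$. For $0\le k,k'<M^{2^{l-1}}$, direct substitution gives
$$
v^{l-1}_{i+1,k}-\mu_l\,v^{l-1}_{i,k'}=v^l_{i,\;k+M^{2^{l-1}}k'} .
$$
The two terms on the left have $l$-th coordinates $\pm P_{l-1}(\mu_l)\mu_l^{i+1}$. These are nonzero because the $\mu_j$ are distinct. By induction, every $v^l_{i,k}$ is derivable at level $l$.

Since $v^D_{0,k}=e_{D+1}-(k+1)e_{D+2}$, Lemma 2(i) applies with $K=M^{2^{m-5}}$. It uses $2(m-4)M\le n$ strategies, and we duplicate strategies to reach exactly $n$. ∎

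### B. Sensor Scheduling Games: Proof of Theorem 2(ii)

Here we generate large integers by repeated squaring, as in doubly exponential constructions in real geometry [17], [18]. Let $D=5r$. Split the coordinates into $r$ consecutive blocks of five, followed by one block of two. Within a block of five, call the coordinates $1,\dots,5$. Let $\mathbb V$ contain:

- the vectors $e_a$ and $e_a-e_b$, with $a<b$, in the first block;
- for each block of five, the vector $e_4-e_1-e_3$, together with $e_a-e_4$ and $e_5-e_a$ for every $a$ in the next block.

Then $|\mathbb V|\le11r+15\le2^{r+4}$.

Put $K_0=1$ and $K_{t+1}=K_t^2+K_t$. We claim that $e_a-ke_b$ is derivable at level $5t$ for all distinct $a,b$ in block $t+1$ and all integers $0\le k\le K_t$. This holds for $t=0$.

For the induction step, write a given $k\le K_{t+1}$ as $k_1k_2+k_3$ with integers $0\le k_1,k_2,k_3\le K_t$. Let $a,b$ be distinct coordinates of block $t+2$. Start from $e_4-e_1-e_3$ in block $t+1$, and at the next five levels add, in order,
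$$
e_1-k_1e_2,\qquad k_1(e_2-k_2e_5),\qquad e_3-k_3e_5,\qquad e_a-e_4,\qquad k(e_5-e_b),
$$
omitting any zero term. Each added vector vanishes on the coordinates already eliminated, so it is derivable at the required level. Each addition cancels the next coordinate. The result is $e_a-ke_b$, which proves the claim.

Since $K_r\ge2^{2^{r-1}}$, Lemma 2(ii) with $s=r+4$ finishes the proof. ∎

## V. Conclusions

Under Assumption 1 and KLD-RL revision, payoffs that read only the current backlog keep its peak within a rate-independent factor of the clairvoyant optimum, up to an additive constant, for all arrivals. For $m\ge10$ and $n\ge m^2$, the best such factor is $n^{\Theta(2^m)}$, both for payoff mechanisms and for general deterministic controllers.

These are worst-case results. The hard games have work rates of very different magnitudes, and we do not claim that (6) can be evaluated efficiently. Reduction rates that are nonlinear in $x$ are not covered. It remains open whether linear mechanisms outside the class of Proposition 1 can achieve a rate-independent ratio.

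## Appendix

### A. Proof of Proposition 1

Take $q(0)=0$. Let $w=(2,0)$ for time $S$ and then $w=(0,2)$ for time $S$, and repeat this $P$ times.

Consider the planner that always uses strategy 3. While one of its backlogs exceeds $S$, that backlog is served at rate at least $f(S)$. Hence $C^*\le2S+2PS(1-f(S))$. For fixed $P$ and large $S$, competitiveness gives $C\le4\rho S$.

We have $\dot q_1+\dot q_2\ge2\varepsilon(1-x_3)$, so $\int(1-x_3)\,dt\le4\rho S/\varepsilon$. Thus one of the $P$ intervals $I$ on which $w=(2,0)$ satisfies
$$
\int_I(1-x_3)\,dt\le\nu S,\qquad \nu=\frac{4\rho}{\varepsilon P}.
$$
On $I$ we have $\dot q_1\ge x_3$ and $\dot q_2\le0$.

Let $I'\subset I$ be the set of times at which strategy 3 has strictly the highest payoff. At such times $\min_ig_iq_i>(1-2\varepsilon)\max_ig_iq_i$, which forces both products to be positive. Since $q_2$ is nonincreasing, any $t<t'$ in $I'$ satisfy $q_1(t)\ge(1-2\varepsilon)^2q_1(t')$. Therefore
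$$
t'-t-\nu S\le q_1(t')-q_1(t)\le16\varepsilon\rho S,
$$
and $I'$ has measure at most $(16\varepsilon\rho+\nu)S$.

On $I\setminus I'$, another strategy attains the highest payoff, so $1-\pi_3\ge\theta_{\min}$. Integrating (2) over $I$ gives
$$
\nu S\ge\theta_{\min}(1-16\varepsilon\rho-\nu)S-1.
$$
Letting $S\to\infty$ and then $P\to\infty$ yields $16\varepsilon\rho\ge1$. ∎

### B. Proof of Lemma 1

We use induction on $d$, allowing $N$ to be real. Constant members of $\mathcal H$ affect neither cells nor compatibility, so we discard them. If none remain, in particular if $d=0$, take $h=0$. Otherwise let $\mathcal H=\{\phi_1,\dots,\phi_\nu\}$.

*Step 1: construction.* Let $\xi$ be uniform on $[-1,1]^d$. A unit vector $v$ has a coordinate of modulus at least $d^{-1/2}$, so $\Pr(|v^T\xi|\le\epsilon)\le\epsilon\sqrt d$. Take $\epsilon=1/(2N\sqrt d)$, apply a union bound, and normalize $\xi$. This gives a unit vector $e$ with
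$$
|e^T\nabla\phi_k|\ge|\nabla\phi_k|/\Lambda\quad\text{for all }k,\qquad \Lambda=2Nd.
$$

Use orthonormal coordinates $u=(y,t)$, with $t$ along $e$. Each $\phi_k$ is a nonzero multiple of $t-\ell_k(y)$, where $\ell_k$ is affine and $1+|\nabla\ell_k|^2\le\Lambda^2$. Thus both $t-\ell_k(y)$ and the map $y\mapsto(y,\ell_k(y))$ are $\Lambda$-Lipschitz.

The family $\mathcal H'=\{\ell_k-\ell_l:k<l\}$ has at most $N^2/2$ members. Let $h'$ be the function given for it by the induction hypothesis, and define
$$
h(y,t)=\sum_{k=1}^\nu|t-\ell_k(y)|+\Lambda h'(y).
$$
For $d=1$, its Lipschitz constant is at most $N$. For $d\ge2$, it is at most
$$
2Nd\Big(N+(N^2/2)^{2^d-1}\Big)\le4d\,2^{1-2^d}N^{2^{d+1}-1}\le N^{2^{d+1}-1}.
$$

Now let $(y,t)$ minimize $h+g$, and let $(\tilde y,\tilde t)$ minimize $h+\tilde g$.

*Step 2: $y$ and $\tilde y$ are compatible for $\mathcal H'$.* This is trivial for $d=1$. Otherwise, for $s\in[0,1]$, define
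$$
\Gamma_s(z,\tau)=\big((1-s)g+s\tilde g\big)(z,\tau)+\sum_k|\tau-\ell_k(z)|,\qquad \psi_s(z)=\min_\tau\Gamma_s(z,\tau).
$$
Each $\Gamma_s$ is adapted to $\mathcal H$. Hence $\psi_s$ is convex and tends to infinity with $|z|$. The minimum over $\tau$ is attained at a breakpoint, so
$$
\psi_s(z)=\min_k\Gamma_s(z,\ell_k(z)). \tag{7}
$$

Fix a cell $\Omega$ of $\mathcal H'$. The $\ell_k$ have a common weak ordering on $\Omega$, so the graph of each $\ell_k$ over $\Omega$ lies in a cell of $\mathcal H$. Every term in (7) is therefore affine on $\Omega$. This makes $\psi_s$ concave on $\Omega$, and since it is also convex, it is affine there. Thus $\psi_s$ is adapted to $\mathcal H'$.

Choose $z_0$ in the relative interior of $\Omega$. An index attaining (7) at $z_0$ attains it throughout $\Omega$, because a nonnegative affine function on $\Omega$ that vanishes at $z_0$ vanishes identically. At $z_0$, the terms of (7) are affine in $s$. Hence there is a partition $0=s_0<\dots<s_r=1$ such that a single index $k_i$ attains (7) on all of $\Omega$ for $s\in[s_{i-1},s_i]$. Telescoping gives
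$$
\psi_1(z)-\psi_0(z)=\sum_{i=1}^r(s_i-s_{i-1})\,(\tilde g-g)(z,\ell_{k_i}(z)),\qquad z\in\Omega.
$$

So $\psi_1-\psi_0$ is $\Lambda$-Lipschitz on each cell. The cells form a finite closed convex cover, so it is $\Lambda$-Lipschitz everywhere. Finally, $y$ minimizes $h'+\psi_0/\Lambda$ and $\tilde y$ minimizes $h'+\psi_1/\Lambda$. By induction, they are compatible.

*Step 3: the last coordinate.* Let $\Omega$ be a cell of $\mathcal H'$ containing $y$ and $\tilde y$. Renumber so that $\ell_1\le\dots\le\ell_\nu$ on $\Omega$, and put $\ell_0=-\infty$ and $\ell_{\nu+1}=+\infty$.

Suppose the two minimizers are incompatible. By symmetry, we may assume $t>\ell_k(y)$ and $\tilde t<\ell_k(\tilde y)$ for some $k$. There are then indices $j<k\le i$ with
$$
\ell_i(y)<t\le\ell_{i+1}(y),\qquad \ell_j(\tilde y)\le\tilde t<\ell_{j+1}(\tilde y).
$$
For $l\in\{i,j\}$, consider the slab $\{(z,\tau):z\in\Omega,\ \ell_l(z)\le\tau\le\ell_{l+1}(z)\}$. It lies in a cell of $\mathcal H$, and its section over $(y+\tilde y)/2$ has positive length. Thus $g$ has a constant slope $\mu_l$ in the direction $e$ on this slab. Convexity along the line over $(y+\tilde y)/2$ gives $\mu_j\le\mu_i$. The corresponding slope of $h$ is $2l-\nu$.

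Decreasing $t$ cannot reduce $h+g$, and increasing $\tilde t$ cannot reduce $h+\tilde g$. Since $\tilde g-g$ is $1$-Lipschitz,
$$
\mu_i+2i-\nu\le0\le\mu_j+1+2j-\nu.
$$
This gives $2(i-j)\le1$, a contradiction. ∎

### C. Proof of Theorem 1

Let $B$ be the smallest level $B_k$ exceeding $C^*(T)$, so that $B\le\max\{3C^*(T),\bar a\}$. Fix a planner $x^o$ whose backlog $q^o$ stays in $[0,B]^m$ on $[0,T]$. We drop the subscript $B$, except on $G_B$, and put $\kappa=4\sqrt mB$ and $H=2\kappa L$. Then $\lambda B=H+6B$.

*Step 1: properties of the prices.* Since $0\le h\le2L$ on $\Delta_m$,
$$
\max_iz_i-H\le\Phi(z)\le\max_iz_i. \tag{8}
$$
If $u$ is a maximizer in (4), then
$$
u_i>0\ \Longrightarrow\ z_i\ge\max_lz_l-H. \tag{9}
$$
Otherwise, moving mass from coordinate $i$ to a largest coordinate of $z$ would increase the objective.

Next, let $|z-\tilde z|\le\kappa$. On the affine hull of $\Delta_m$, put $\chi(u)=\sum_i\max\{-u_i,0\}$. The distance from $u$ to $\Delta_m$ is at most $2\chi(u)$. For $M>2L+2\max\{|z|,|\tilde z|\}/\kappa$, the functions
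$$
g(u)=M\chi(u)-u^Tz/\kappa,\qquad \tilde g(u)=M\chi(u)-u^T\tilde z/\kappa
$$
are therefore adapted to $\mathcal H_B$, and the minimizers of $h+g$ and $h+\tilde g$ are exactly the maximizers in (4) for $z$ and $\tilde z$. The difference $g-\tilde g$ is $1$-Lipschitz, so Lemma 1 shows that these maximizers are compatible.

The cube $Q(q)$ has diameter $\kappa$. Hence all values of $\nabla\Phi$ on $Q(q)$ lie in one cell, on which the functions $u^TA_j$ have a common weak ordering. Consequently, there is a column $A_*$, depending on $q$, such that
$$
\nabla\Phi(\zeta)^T(A_*-A_j)\ge0\quad\text{for all }j\text{ and almost all }\zeta\in Q(q). \tag{10}
$$

*Step 2: a Lyapunov function.* Define
$$
z=q-q^o-(1+\delta)Ax .
$$
The last term compensates for the inertia in (2). The entries of $(1+\delta)A$ are at most $\bar a\le B$, so $q-z\in[0,2B]^m$. Thus $z+[0,2B]^m$ is a subcube of $Q(q)$, of relative volume $2^{-m}$.

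Let $V(z)$ be the mean of $\Phi$ over this subcube. The function $V$ is continuously differentiable, and $u=\nabla V(z)\in\Delta_m$ is the mean of $\nabla\Phi$ over the subcube. By (8),
$$
\|q\|-H-2B\le V(z)\le\|q\|+2B. \tag{11}
$$

Suppose $\lambda B\le\|q\|\le2\lambda B$, so that $p=G_B(q)$. If $u_i>0$, then (9) gives $q_i\ge\|q\|-H-4B\ge2B$. For such $i$ we have $\mathcal F_i(q_i,x)\ge(1+\delta)(Ax)_i$. Also $\mathcal F_i(q_i^o,x^o)\le(Ax^o)_i$. The arrivals cancel in $\dot z$, so (1) and (2) give, almost everywhere,
$$
\frac{d}{dt}V(z)\le u^TAx^o-(1+\delta)\,u^TA\pi(p). \tag{12}
$$

Averaging the nonnegative quantities (10) over the two cubes yields
$$
0\le u^T(A_*-A_j)\le2^m\,\bar u(q)^T(A_*-A_j).
$$
Multiply by $\pi_j(p)$ and sum over $j$. By (3) and (5),
$$
u^TA_*-u^TA\pi(p)\le2^m\eta\ln(1/\theta_{\min})/\gamma=\delta\underline a/2.
$$
Moreover, $u^TAx^o\le u^TA_*$ and $u^TA_*\ge\frac1n\sum_ju^TA_j\ge\underline a$. Substituting into (12),
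$$
\frac d{dt}V(z)\le-\delta\underline a+(1+\delta)\delta\underline a/2\le0 .
$$

*Step 3: the shell cannot be crossed.* Initially $\|q\|\le B$. If $\|q\|$ reached $2\lambda B$ by time $T$, there would be an interval on which it passes from $\lambda B$ to $2\lambda B$ within the shell. By (11), $V$ would rise on this interval from at most $\lambda B+2B$ to at least $\lambda B+4B$. This contradicts Step 2.

Hence $C(T)\le2\lambda B\le6\lambda\max\{C^*(T),\bar a\}$. Since $N\ge m+1\ge2\sqrt m$ and $N^{2^m}\ge81$, we have $6\lambda=48\sqrt mL+36\le25N^{2^m}$. ∎

### D. Proof of Lemma 2

Taking $q(0)$ large shows that $\rho\ge1$ in every game, so we may assume $K\ge8$. Put $R=\lfloor(K-3)/2\rfloor\ge K/4$ and $v^k=e_{D+1}-ke_{D+2}$. Distances in this proof use the maximum norm.

*Step 1: realizing derived directions.* A *route* for $v$ is a finite sequence $\xi_1,\xi_2,\dots$ of nonzero multiples of elements of $\mathbb V$ whose sum is $v$.

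**Claim.** Given $\delta>0$ and finitely many vectors derivable at level $l$, there are $\epsilon_1,\dots,\epsilon_l>0$ and a route for each given vector $v$ such that:

- **(a)** Every partial sum is within $\delta$ of the segment $[0,v]$, and its $i$-th coordinate has modulus at most $\epsilon_i$ for $i\le l$.
- **(b)** Let $t_j$ be real numbers. If every sum of consecutive terms $t_j\xi_j$ has $i$-th coordinate of modulus at most $3R\epsilon_i$ for all $i\le l$, then $\sum_jt_j\xi_j$ is within $\delta$ of the line $\mathbb Rv$.

For $l=0$, use routes with one term. For $l\ge1$, fix a decomposition $v=a+b$ for each given vector obtained by the second derivation rule. Choose $\epsilon_l\le\delta$, and then a positive integer $P$, so that all these decompositions satisfy
$$
(3R+1)\,\epsilon_l\,\|b\|/|b_l|\le\delta/2,\qquad \|a\|/P\le\epsilon_l/2 .
$$
Apply the induction hypothesis, with $\delta'=\epsilon_l/(4P)$, to all the vectors $a/P$ and $b/P$ and to the given vectors obtained by the first rule. The latter keep their routes, which satisfy (a) and (b) at level $l$.

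For $v=a+b$, alternate the routes for $a/P$ and $b/P$, using each $P$ times. Every partial sum is within $\|a\|/P+\delta'\le\epsilon_l$ of $[0,v]$. Since $v_l=0$, and completed subroutes contribute nothing to coordinates $i<l$, property (a) follows.

For (b), apply the induction hypothesis to each of the $2P$ subroutes. The total has the form $\alpha v+\beta b+\omega$, with scalars $\alpha,\beta$ and $\|\omega\|\le\epsilon_l/2$. Its $l$-th coordinate gives $|\beta b_l|\le(3R+1)\epsilon_l$. Hence $\|\beta b+\omega\|\le\delta$, which proves the claim.

Apply the claim to $v^1,\dots,v^K$ with $l=D$ and $\delta=1/(8(K+1))$. Let $\bar P$ be the greatest length of the resulting routes.

*Step 2: a tracking problem.* For $b\in\mathbb V$, let $\sigma_b\in\mathbb R^s$ be distinct points, each a vertex of their convex hull, and let $c_b\in\mathbb R^{D+2}$. We specify these points in Step 5. Put $d=D+2+s$ and
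$$
y_{b,\pm}=(c_b\pm b,\ \sigma_b)\in\mathbb R^d.
$$
Let $\mathbb Y$ be the convex hull of these points, and $\mathbb B$ the smallest coordinate box containing them.

There is a constant $c_0$ with the following property. If the last $s$ coordinates of a point of $\mathbb Y$ are within $\zeta$ of $\sigma_b$, then its first $D+2$ coordinates are within $c_0\zeta$ of the line $c_b+\mathbb Rb$. Indeed, a linear functional exposing $\sigma_b$ shows that the total weight on the points $y_{b',\pm}$ with $b'\ne b$ is $O(\zeta)$.

Set $\epsilon_{D+1}=1$ and $\epsilon_{D+2}=K$. Give the last $s$ coordinates a common tolerance $\epsilon_0>0$ satisfying
$$
2R\bar Pc_0\,\epsilon_0\le\min\{\delta,\epsilon_1,\dots,\epsilon_D\}. \tag{13}
$$
Write $\|y\|_\epsilon=\max_i|y_i|/\epsilon_i$.

Consider any causal rule that answers an input $\omega(t)\in\mathbb B$ with $y(t)\in\mathbb Y$. We will construct piecewise constant paths $\omega(t)\in\mathbb B$ and $y^o(t)\in\mathbb Y$ such that
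$$
\Big\|\int_0^t(\omega-y^o)\Big\|_\epsilon\le3\ \text{ for all }t,\qquad \Big\|\int_0^t(\omega-y)\Big\|_\epsilon>R\ \text{ for some }t. \tag{14}
$$
Their duration will be at most a constant $T_0$ that does not depend on the rule.

*Step 3: the input.* The idea of concealing a sideways move and then changing direction is Rote's [10]. Here each concealed move follows a route.

Round $r$ has a type $k_r\in\{1,\dots,K\}$, starting with $k_1=R+2$. It contains one interval of length $\tau$ for each term $\xi_j$ of the route for $v^{k_r}$. If $\xi_j$ is a multiple of $b\in\mathbb V$, the *nominal input* on that interval is $(c_b,\sigma_b)$, and
$$
y^o=(c_b+\varsigma_r\xi_j/\tau,\ \sigma_b).
$$
The sign $\varsigma_r\in\{\pm1\}$ is chosen at the end of the round. This is legitimate because $y^o$ need not be causal.

The actual input $\omega$ is the nominal input plus, for $r\ge2$, a correction that discloses the previous move. For each $i\in\{D+1,D+2\}$, choose an interval of the round with $b_i\ne0$. One exists because $v_i^{k_r}\ne0$. On this interval, add $\varsigma_{r-1}v_i^{k_{r-1}}/\tau$ to coordinate $i$. We fix $\tau$ large enough that $y^o\in\mathbb Y$ and $\omega\in\mathbb B$ for all types and signs.

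During round $r$, the integral $\int_0^t(y^o-\omega)$ is a sum of two terms. One is the undisclosed part of $\varsigma_{r-1}v^{k_{r-1}}$, which has weighted norm at most $1$. The other is $\varsigma_r$ times a point between consecutive partial sums of the route, which has weighted norm at most $1+\delta$ by (a). This proves the first part of (14).

If the second part of (14) occurs in round $r$, set $\varsigma_r=1$ and stop after that round. Otherwise, let $E_r\in\mathbb R^2$ consist of coordinates $D+1$ and $D+2$ of $\int_0^t(\omega-y)$ at the end of the round, and put
$$
\varsigma_r=\begin{cases}+1&\text{if }E_{r,1}\ge k_r-k_1,\\-1&\text{otherwise,}\end{cases}\qquad k_{r+1}=k_r+\varsigma_r.
$$
Since $|E_{r,1}|\le R$, induction gives $|k_{r+1}-k_1|\le R+1$. Thus $1\le k_{r+1}\le2R+3\le K$.

*Step 4: the rule must fail.* Consider a round $r$ after which we do not stop. On each of its intervals, the last $s$ coordinates of the mean of $y$ are within $2R\epsilon_0/\tau$ of $\sigma_b$. By Step 2, the integral of $y$ minus the nominal input over that interval is therefore within $2Rc_0\epsilon_0$ of some $t_j\xi_j$, in the first $D+2$ coordinates.

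In coordinates $i\le D$, the input equals the nominal input. By (13), sums of consecutive terms $t_j\xi_j$ have $i$-th coordinate of modulus at most $(2R+1)\epsilon_i\le3R\epsilon_i$, so (b) applies. Put $Z_0=0$ and $Z_r=E_r+\varsigma_r(1,-k_r)$. The difference $Z_{r-1}-E_r$ is the integral over round $r$ of $y$ minus the nominal input, in coordinates $D+1$ and $D+2$. By (b) and (13), it is within $2\delta$ of the line $\mathbb R(1,-k_r)$. Hence
$$
(k_r,1)\cdot(Z_r-Z_{r-1})\ge-2\delta(K+1)=-\tfrac14 .
$$

Define $\Pi_r=(k_{r+1},1)\cdot Z_r-\frac12(k_{r+1}-k_1)^2$, so that $\Pi_0=0$. Then
$$
\Pi_r-\Pi_{r-1}\ge\varsigma_r\big(Z_{r,1}-(k_r-k_1)\big)-\tfrac34=\big|E_{r,1}-(k_r-k_1)\big|+\tfrac14\ge\tfrac14 .
$$
On the other hand, $|Z_{r,1}|\le R+1$ and $|Z_{r,2}|\le K(R+1)$, so $\Pi_r\le2K(R+1)$. We therefore stop within $8K(R+1)+1$ rounds, each of duration at most $\bar P\tau$. This proves (14).

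*Step 5: the games.* Suppose $\ell=(\ell_1,\dots,\ell_m)$ is an affine map that is nonnegative on $\mathbb B$, and that its linear part $\ell^0$ satisfies, for some $\beta\ge1$,
$$
\|\ell^0(y)\|\le\beta\|y\|_\epsilon,\qquad \max_i\ell_i^0(y)\ge\|y\|_\epsilon/\beta .
$$
Enumerate the points $y_{b,\pm}$ as $y^1,\dots,y^n$, and take the product-form game with $A_{ij}=\ell_i(y^j)$.

Given a $\rho$-competitive controller and $S>0$, run it with $q(0)=0$ and $w(t)=\ell(\omega(t/S))$. Then $y(t)=\sum_jx_j(St)\,y^j$ is a causal rule, so we may choose $\omega$ and $y^o$ satisfying (14). Since $f\le1$,
$$
q(St)\ge\int_0^{St}(w-Ax)=S\,\ell^0\Big(\int_0^t(\omega-y)\Big)
$$
componentwise. Hence $C\ge SR/\beta$.

Let the planner satisfy $\sum_jx^o_j(St)\,y^j=y^o(t)$. Over any time interval, each coordinate of $\int(w-Ax^o)$ is at most $6\beta S$. Integrating from the last time at which a given backlog was at most $S$, we obtain
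$$
C^*\le S+6\beta S+(1-f(S))\,\bar a\,ST_0 .
$$
Letting $S\to\infty$ gives $\rho\ge R/(7\beta^2)\ge K/(28\beta^2)$.

For (i), take $s=2$, place the $\sigma_b$ on a parabola, and set $c_b=0$. Use the $d+1$ linear parts $y_1/\epsilon_1,\dots,y_d/\epsilon_d$ and $-\sum_iy_i/\epsilon_i$, adding constants that make each $\ell_i$ positive on $\mathbb B$. These linear parts sum to zero, so $\beta=d=D+4$ is admissible. There are $D+5$ tasks.

For (ii), choose distinct $\sigma_b\in\{\pm1\}^s$, including one antipodal pair. Let $(c_b)_i=1$ if $b_i=0$, and $(c_b)_i=0$ otherwise. Every $y^j$ then lies in $\{\pm1\}^d$, and every coordinate takes both values. Use the $2d$ functions $(1\pm y_i)/\epsilon_i$, for which $\beta=1$. Each row of $A$ is nonzero and takes only the values $0$ and $2/\epsilon_i$, so this is a sensor scheduling game. ∎
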